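\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dW}{d_{\mathcal{W}}}
\newcommand{\tss}{t_{\mathrm{skip}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\scheme}{\texttt{Skip-Cantor}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\avg}{avg}
\allowdisplaybreaks

\begin{document}
\title{The Optimal Latency of Private Sequential Learning on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A token trains a convex model by traveling over a connected graph $G$ whose $n$ nodes may straggle and require $(\varepsilon,\delta)$ local differential privacy. For Lipschitz losses in high dimension $d$, and for every graph, we determine the smallest expected latency needed for excess risk $\alpha$, up to logarithmic factors in latency and accuracy. It is $\theta d/(\alpha^2\varepsilon^2)+\chi\Psi_G(\alpha)$, where $\theta$ is the time per completed computation under the best timeout, $\chi$ is the latency of a link, and $\Psi_G$ is an explicit packing parameter. For example, $\Psi_G(\alpha)$ has order $n/\alpha$ on a ring and $\sqrt n/\alpha$ on a two-dimensional torus. The optimum is attained by a skipping scheme that visits a random Cantor subset of a logical ring in each round. Without privacy, the scheme evaluates only $O(\alpha^{-2})$ subgradients, and its number of messages is near-optimal even among parallel protocols with data-independent schedules, such as gossip.
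\end{abstract}

\section{Introduction}

In sequential decentralized learning, a token carries the model from node to node, and only its holder is active. Cyffers and Bellet \cite{CB} studied the differential privacy (DP) of such protocols. Yakimenka, Weng, Lin, Rosnes, and Kliewer \cite{YWLRK} added communication delays and stragglers, and exhibited a trade-off between latency, accuracy, and privacy for two skipping schemes on a logical ring laid over a full mesh. This leaves two basic questions. What is the best trade-off that \emph{any} protocol can achieve, and how does it depend on the physical network?

The difficulty is present even without privacy. For Lipschitz convex losses, stochastic gradient descent (SGD) reaches excess risk $\alpha$ with $O(\alpha^{-2})$ subgradients taken at independent nodes, but reaching each new node can cost as many hops as the diameter of the network. Local moves are cheaper but give correlated samples. The standard guarantees are $O(n/\alpha^2)$ steps for a fixed cyclic order \cite{NB} and about $t_{\mathrm{mix}}/\alpha^2$ steps for a random walk with mixing time $t_{\mathrm{mix}}$ \cite{DAJJ}. Parallel primal-dual methods \cite{SBBLM,LLZ} need a number of rounds proportional to $1/\alpha$, but all nodes work in every round, so they use at least order $n/\alpha$ messages and $n/\alpha^2$ subgradients. Variance-reduced token methods \cite{Hendrikx,Even} require smooth losses.

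Lower bounds are known for the number of communication rounds \cite{AS,SBBLM}, for cyclic sampling \cite{EKMST}, and for sampling along a prescribed Markov chain \cite{Even}. The closest result is due to Woodworth and Srebro \cite{WS}, who determined how many gradient-and-prox accesses are needed to minimize a finite sum. In our terms, this counts hops on the complete graph when local computation is free. To our knowledge, the optimal number of hops for Lipschitz convex losses was unknown even on a two-dimensional torus, where the above methods give $\min(\sqrt n/\alpha^2,n/\alpha)$.

We answer both questions for every connected graph. The contributions are the following.
\begin{itemize}
\item We give a strongly correlated sampling pattern and an update rule that converge as fast as SGD with independent samples, up to the square root of a logarithm (Theorem~\ref{thm:conv}). Among $m$ samples, the pattern enters an arc containing a fraction $\nu$ of a logical ring only $O(\min(\sqrt{m\nu},m\nu))$ times, at all scales simultaneously. This is the main new technique.

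\item We show that a packing parameter $\Psi_G(\alpha)$ characterizes the communication cost of learning on $G$. A single token attains it while using no more subgradients than SGD (Theorem~\ref{thm:hops}). In high dimension, neither another token protocol nor a gossip protocol can do better by more than logarithmic factors (Theorem~\ref{thm:hopslb}). On the two-dimensional torus, the cost is $\sqrt n/\alpha$.

\item We determine the trade-off between latency, accuracy, and local privacy (Theorem~\ref{thm:main}). The costs of stragglers and privacy multiply each other, whereas the cost of the topology is only added to their product.
\end{itemize}
The privacy term taken alone agrees with known rates in the local model \cite{DJW,DR}, and the choice of timeout is the restart problem of \cite{LSZ} and \cite[Lem.~2]{YWLRK}. The new parts are the topology term and the simultaneous attainment of both terms. The longer proofs are in the appendices.

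\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $[m]=\{1,\dots,m\}$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. The network is a connected undirected graph $G$ with node set $\V$, $|\V|=n\ge2$, and hop distance $\rho$. For a target accuracy $0<\alpha\le1/4$, let $\Lambda=\log_2(2n/\alpha)$.

\subsection{Definitions and Assumptions}
Models lie in a compact convex set $\W\subset\mathbb R^d$ of diameter $\dW$. The dataset of node $v$ defines a loss $f_v$ on $\W$.

\begin{assumption}\label{ass}
Every $f_v$ is convex and has at each $\tau\in\W$ a designated subgradient $\nabla f_v(\tau)$ of norm at most $k$.
\end{assumption}

\begin{definition}[Dispersion]
An \emph{$(s,N,\beta)$-packing} consists of $N\ge2$ disjoint nonempty node sets of equal size, at pairwise distance at least $s>0$, that together contain $\beta n$ nodes. The \emph{dispersion} of $G$ at accuracy $\alpha$ is
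\[
\Psi_G(\alpha)=\max\Bigl\{\frac{s\beta\sqrt N}{\alpha}:\ G\text{ has an $(s,N,\beta)$-packing with }\beta\ge\alpha\sqrt N\Bigr\}.
\]
\end{definition}
Any two disjoint sets of $\lfloor n/2\rfloor$ nodes qualify, and every qualifying packing has $N\le\min(n,\alpha^{-2})$. Hence $0<\Psi_G(\alpha)\le n/\alpha^2$.

\subsection{System Model}
We use the delay model of \cite{YWLRK}. A \emph{token protocol} starts at a node of its choice and proceeds in steps. In a step, the token crosses an edge (a \emph{hop}) or stays in place, which takes time $\chi>0$. Its holder $v$ may then request $(f_v(\tau),\nabla f_v(\tau))$, choosing both $\tau\in\W$ and a timeout $\tss$. The computation needs a random time $T$, drawn independently for every request from a distribution function $\Phi_T$. The request takes time $\min(T,\tss)$ and is \emph{answered} if $T\le\tss$. Define
\begin{equation}\label{eq:theta}
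\theta=\inf_{\tss}\frac{\chi+\E\min(T,\tss)}{\Phi_T(\tss)}\ \ge\ \chi .
\end{equation}

Requests are the only access to the losses. Otherwise the protocol is unrestricted. Nodes know $G$ and have unlimited memory and both public and private randomness. The route may be adaptive, and the token may have any size. The output $\hat\tau\in\W$ is the final content of the token.

For comparison, we also consider \emph{scheduled protocols}. Such a protocol executes a finite sequence of events, drawn independently of the losses. In an event, a node either makes a request, which is answered, or sends an arbitrary message to a neighbor. At the end, a node named by the schedule outputs $\hat\tau$. Gossip and federated protocols with data-independent communication patterns take this form once simultaneous events are listed in some order. For a token protocol, each hop counts as one message.

\subsection{Differential Privacy}
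The \emph{transcript} $Y$ of a token protocol lists the public randomness, all positions and contents of the token, all timeouts, and which requests were answered.

\begin{definition}[Local DP]
A token protocol is $(\varepsilon,\delta)$-LDP if $\Pr[Y\in\mathcal S]\le \mathrm e^{\varepsilon}\Pr[Y'\in\mathcal S]+\delta$ for all measurable $\mathcal S$, whenever $Y$ and $Y'$ are its transcripts on inputs that differ in the loss of one node.
\end{definition}
LDP implies network DP \cite{CB} against every coalition of other nodes.

\section{Empirical Risk Minimization}
The goal is to minimize $f=\frac1n\sum_vf_v$. A protocol is \emph{$\alpha$-accurate} if $\E f(\hat\tau)-\min_\W f\le\alpha k\dW$ for all losses satisfying Assumption~\ref{ass}. Costs are expectations on the worst input.

\subsection{Skipping Scheme}
We first describe the scheme, called \scheme, on an abstract ring $[0,1)$. Each point $\xi$ carries a convex loss $\varphi(\cdot;\xi)$, piecewise constant in $\xi$, and the objective is $F=\int_0^1\varphi(\cdot;\xi)\,\mathrm d\xi$.

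Fix an integer $L\ge1$ and put $m=4^L$. A half-open dyadic interval of length $2^{-j}$ has \emph{depth} $j$, and those of depth $2L$ are \emph{leaves}. A \emph{round} visits $[0,1)$ recursively. At an even depth, it visits both halves of the current interval. At an odd depth, it visits one half at random and skips the other. A round therefore passes from left to right through $2^L$ of the $4^L$ leaves, which approximate a random Cantor set of dimension $1/2$. One iteration is executed per visited leaf, so a visit at depth $j$ contains
\[
w_j=2^{L-\lceil j/2\rceil}
\]
iterations.

\begin{algorithm}[t]
\caption{\scheme}\label{alg}
\SetKwProg{Proc}{Procedure}{}{}
\KwIn{$L$, step parameters $\eta,\gamma>0$, and $\tau_0\in\W$}
$h\gets0$, $p_0\gets\tau_0$, $z_j\gets\tau_0$ for all $j<2L$, and $e_I\gets0$ for all $I$ of depth less than $2L$\;
Call \textsc{Visit}$([0,1))$ a total of $2^L$ times, and return $\hat\tau=\frac1m\sum_{h\in[m]}\tau_h$\;
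\Proc{\textnormal{\textsc{Visit}$(I)$, where $I$ has depth $j$}}{
\eIf{$j=2L$}{
$h\gets h+1$, and let $I_0\supset\dots\supset I_{2L}=I$ be the dyadic intervals containing $I$\;
$\varsigma_{i,h}\gets+1$ if $I_{i+1}$ is the left half of $I_i$, and $-1$ otherwise, for all $i<2L$\;
$\displaystyle\tau_h\gets\argmin_{\tau\in\W}\ \frac{\|\tau-p_{h-1}\|^2}{2\eta}+\gamma\sum_{i=0}^{2L-1}2^i\bigl(\varsigma_{i,h}\ip{e_{I_i}}{\tau}+w_i\|\tau-z_i\|^2\bigr)$\;
Draw $\xi_h$ uniformly from $I$, and obtain an estimate $\hat g_h$ of $\nabla\varphi(\tau_h;\xi_h)$\;
$p_h\gets\tau_h-\eta\hat g_h$\;
}{
If $j$ is even, visit the left and then the right half of $I$. Otherwise, visit a uniformly random half\;
Let $B$ be the set of iterations executed during this call\;
$e_I\gets e_I+\sum_{t\in B}\varsigma_{j,t}(\tau_t-z_j)$, and then $z_j\gets\frac1{w_j}\sum_{t\in B}\tau_t$\;
}}
\end{algorithm}

Algorithm~\ref{alg} adds two corrections per depth to SGD. The vector $e_I$ records how far the two halves of $I$ have pulled the model apart, and pushes back. The anchor $z_j$ damps this feedback. The minimization amounts to one Euclidean projection onto $\W$.

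Several ingredients have precedents. The vectors $e_I$ act as dual variables, as in stochastic primal-dual methods \cite{CERS}. Anchoring at a block average is used in gradient sliding \cite{Lan}. Hierarchical sampling that rarely changes its coarse choices appears in bandits with movement costs \cite{KLM}.

To keep the token small, we store $e_I$ at a \emph{home} $y_I$, drawn once, uniformly from $I$ and independently of everything else. For a leaf, $y_I$ denotes the current sample $\xi_h$. To visit a half $I'$ of $I$, the token makes one \emph{move} from $y_I$ to $y_{I'}$ and later one move back. It carries only the $O(L)$ vectors belonging to the active calls.

\begin{lemma}\label{lem:cross}
Let $A\subseteq[0,1)$ be an interval of length $\nu$. The expected number of moves of Algorithm~\ref{alg} with exactly one endpoint in $A$ is at most $C\min(\sqrt{m\nu},m\nu)$.
\end{lemma}

\subsection{The Logical Ring}\label{sec:ring}
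The next lemma places the network on the ring. Both lemmas are proved in Appendix~\ref{app:ring}.

\begin{lemma}\label{lem:ring}
For every $G$ and $\alpha$, there are a linear order on $\V$ with last node $o$, weights $\nu_v\in[0,1/n]$, and a list $\mathcal C$ of intervals of this order, none containing $o$, with costs $s_A>0$ for $A\in\mathcal C$, such that
\begin{enumerate}
\item at most $C\Lambda^4\alpha n$ nodes have $\nu_v=0$;
\item $\sum_{v:\nu_v>0}1/(n^2\nu_v)\le C\Lambda^4$;
\item $\rho(u,v)\le2\sum s_A$ for all $u,v$, where the sum is over the $A\in\mathcal C$ containing exactly one of $u$ and $v$;
\item with $\nu(A)=\sum_{v\in A}\nu_v$, we have $\sum_{A\in\mathcal C}s_A\min\bigl(\sqrt{\nu(A)}/\alpha,\ \nu(A)/\alpha^2\bigr)\le C\Lambda^5\Psi_G(\alpha)$.
\end{enumerate}
\end{lemma}

Set $L=\lceil\log_2(1/\alpha)\rceil$, so that $\alpha^{-2}\le m\le4\alpha^{-2}$. Following the order, give each node $v$ an arc of length $\nu_v$. The rest of $[0,1)$ is an \emph{idle} arc, hosted by $o$, on which $\varphi=0$ and $\hat g_h=0$. A move follows a shortest path between the hosts of its endpoints. Lemmas~\ref{lem:cross} and~\ref{lem:ring} give
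\begin{equation}\label{eq:moves}
\E[\text{hops spent on moves}]\le C\Lambda^5\Psi_G(\alpha).
\end{equation}

Privacy noise will be averaged over groups of $b\le n$ nodes. List the nodes cyclically in depth-first order of a spanning tree, and let $\mathcal K_v$ consist of $v$ and its $b-1$ successors in this list. On the arc of $v$, define
\[
\varphi(\tau;\xi)=\frac1{n\nu_vb}\sum_{u\in\mathcal K_v}f_u(\tau).
\]
To form $\hat g_h$, the token tours $\mathcal K_v$, returns to $v$, and divides the sum of the contributions by $n\nu_vb$. The $i$-th contribution ever made by a node $u$ is $\nabla f_u(\tau_h)$ plus fresh $\mathcal N(0,i\sigma^2\mathbf I_d)$ noise. A request that times out is repeated.

Every node belongs to exactly $b$ groups, so $F$ differs from $f$ only by the groups of the nodes with $\nu_v=0$. By Lemma~\ref{lem:ring},
\begin{equation}\label{eq:bias}
f-F\text{ is $C\Lambda^4\alpha k$-Lipschitz},\qquad \bar k^2:=k^2\sum_{v:\nu_v>0}\frac1{n^2\nu_v}\le C\Lambda^4k^2 .
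\end{equation}
Here $\bar k^2$ bounds the mean over $\xi$ of the squared Lipschitz constant of $\varphi(\cdot;\xi)$.

\section{Convergence Analysis}
A uniform marginal distribution of the visited node does not make the subgradient unbiased given the current model, because the model is correlated with the position of the token.\footnote{The proof of \cite[Thm.~1]{YWLRK} passes from the first property to the second. We do not use that theorem.} We instead apply Jensen's inequality separately at each leaf, as in the per-block averaging of \cite{EKMST}, and prove that the corrections force the resulting averages to agree.

\begin{theorem}\label{thm:conv}
Let $\varphi(\cdot;\xi)$ be convex and $k(\xi)$-Lipschitz, with $\int k(\xi)^2\mathrm d\xi\le\bar k^2$. Suppose that the mean of $\hat g_h$, given $\xi_h$ and the preceding history, is a subgradient of $\varphi(\cdot;\xi_h)$ at $\tau_h$, and that $\frac1m\sum_h\E\|\hat g_h\|^2\le\bar g^2$. Take $\eta=\dW/(\bar g\sqrt m)$ and $\gamma=\bar k/(\dW\sqrt{3Lm/2})$. Then
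\[
\E F(\hat\tau)-\min_\W F\le\frac{\dW\bigl(\bar g+\sqrt{6L}\,\bar k\bigr)}{\sqrt m}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

\begin{theorem}\label{thm:hops}
On every $G$ and in every dimension, \scheme\ with $b=1$ and $\sigma=0$ is $C\Lambda^4\alpha$-accurate. It uses at most $4/\alpha^2$ answered requests and at most $C\Lambda^5\Psi_G(\alpha)$ hops in expectation.
\end{theorem}
\begin{IEEEproof}
The average over $h$ of the laws of $\xi_h$ is uniform, so we may take $\bar g=\bar k$. Combine Theorem~\ref{thm:conv} with \eqref{eq:moves} and \eqref{eq:bias}.
\end{IEEEproof}

The converse places the paired chains of \cite{WS} on the sets of a packing. Splitting a single chain between distant nodes is the idea behind the bounds in \cite{AS,SBBLM}.

\begin{theorem}\label{thm:hopslb}
Let $\W$ be the unit ball, $Q\ge2$, and $d\ge C\alpha^{-4}\log(Q/\alpha)$. Consider an $(\alpha/61)$-accurate token protocol or scheduled protocol with at most $Q$ answered requests in expectation. On some input, it sends at least $\Psi_G(\alpha)/120$ messages in expectation.
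\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lb}.
\end{IEEEproof}

\section{Privacy Analysis}
Privacy increases the number of nodes that must contribute. These nodes can be found near the sampled ones, so the moves need not change. The next two theorems are proved in Appendix~\ref{app:priv}.

\begin{theorem}\label{thm:priv}
Let $0<\varepsilon\le1$ and $0<\delta\le1/2$, and suppose that
\begin{equation}\label{eq:b}
b:=\lceil d\log(1/\delta)/\varepsilon^2\rceil\le n\alpha^2 .
\end{equation}
With $\sigma^2=32k^2(1+\log m)\log(1/\delta)/\varepsilon^2$, \scheme\ is $(\varepsilon,\delta)$-LDP and $C\Lambda^4\alpha$-accurate. It uses at most $4b/\alpha^2$ answered requests and at most $16b/\alpha^2+C\Lambda^5\Psi_G(\alpha)$ hops in expectation.
\end{theorem}

\begin{theorem}\label{thm:privlb}
Let $\W$ be the unit ball, $0<\varepsilon\le1$, $\delta\le1/n$, and $n^{-1/2}\le\alpha\le1/136$. For every $\alpha$-accurate $(\varepsilon,\delta)$-LDP token protocol, there is an input on which the expected number of nodes with an answered request is at least $cd/(\alpha^2\varepsilon^2)$.
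\end{theorem}

Since there are only $n$ nodes, condition \eqref{eq:b} is necessary in this range, up to a factor of order $\log(1/\delta)$.

\section{The Optimal Trade-Off}

\subsection{Computation and Communication Latency}
Let $\mathcal T_G(\alpha)$ be the infimum of the expected latency over all $\alpha$-accurate $(\varepsilon,\delta)$-LDP token protocols on $G$, where $\W$ is the unit ball.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le1$, $0<\delta\le1/n$, and $\alpha\le1/136$, and assume \eqref{eq:b}. For every connected graph $G$,
\[
\mathcal T_G(C\Lambda^4\alpha)\le C\Bigl(\frac{\theta d\log(1/\delta)}{\alpha^2\varepsilon^2}+\chi\Lambda^5\Psi_G(\alpha)\Bigr).
\]
If also $d\ge C\alpha^{-4}\Lambda$, then
\[
\mathcal T_G(\alpha/61)\ge c\Bigl(\frac{\theta d}{\alpha^2\varepsilon^2}+\chi\Psi_G(\alpha)\Bigr).
\]
\end{theorem}
\begin{IEEEproof}
Choose a timeout whose ratio in \eqref{eq:theta} is at most $2\theta$. This ratio is the expected time spent repeating a request until it is answered. The upper bound follows from Theorem~\ref{thm:priv} and $\chi\le\theta$.

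In any protocol, the conditional expected duration of a step is at least $\theta$ times the conditional probability that it produces an answer. Summing over the steps and applying Theorem~\ref{thm:privlb} gives latency at least $c\theta d/(\alpha^2\varepsilon^2)$. Next, either the latency exceeds $\chi\Psi_G(\alpha)$, or the expected number of steps is at most $\Psi_G(\alpha)\le n/\alpha^2$. In the latter case, Theorem~\ref{thm:hopslb} with $Q=n/\alpha^2$ gives latency at least $\chi\Psi_G(\alpha)/120$. Average the two lower bounds.
\end{IEEEproof}

\subsection{Comparisons on Specific Networks}

\begin{proposition}\label{prop:ex}
If $G$ has diameter $\Delta$, then
\[
\tfrac15\min(\sqrt n/\alpha,\alpha^{-2})\le\Psi_G(\alpha)\le\Delta\min(\sqrt n/\alpha,\alpha^{-2}).
\]
If $G$ is the $D$-dimensional torus with side at least $4$, and $\alpha$ is below a constant depending on $D$, then, up to factors depending only on $D$,
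\[
\Psi_G(\alpha)\asymp\frac{n^{1/D}}{\alpha}\min(n,\alpha^{-2})^{\max(0,\,1/2-1/D)}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:ring}. On tori and on graphs of logarithmic diameter, the two different accuracies in Theorem~\ref{thm:main} therefore affect only logarithmic factors. The following table compares numbers of hops without privacy for $n\ge\alpha^{-2}$, with logarithms omitted. Both methods use $O(\alpha^{-2})$ subgradients.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Network & SGD with independent nodes & \scheme\ (optimal)\\
\midrule
Ring & $n/\alpha^2$ & $n/\alpha$\\
Torus, $D=2$ & $\sqrt n/\alpha^2$ & $\sqrt n/\alpha$\\
Torus, $D\ge3$ & $n^{1/D}/\alpha^2$ & $n^{1/D}/\alpha^{2-2/D}$\\
Logarithmic diameter & $1/\alpha^2$ & $1/\alpha^2$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}
Theorem~\ref{thm:hopslb} does not use privacy. Whenever the topology term dominates, Theorem~\ref{thm:main} therefore also gives the optimal latency under network DP. By \eqref{eq:b}, this happens on a physical ring as soon as $\theta\le\chi/\alpha$. In that regime, privacy and stragglers together cost only logarithmic factors.
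\end{remark}

\section{Conclusion and Future Work}
Up to logarithmic factors, the latency of locally private sequential learning in high dimension depends on the delay distribution only through $\theta$ and on the network only through $\Psi_G$. Skipping on a logical ring is near-optimal on every graph, provided that the skips are correlated at all scales and the updates compensate for this correlation.

We have not optimized the logarithmic factors. The optimal communication cost in low dimension remains open, as do the optimal privacy term under network DP against a single curious node and the effect of persistent stragglers. Our comparison with parallel protocols concerns their total number of messages, not their running time.

\appendices

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Let $\tau^*$ minimize $F$.

\subsection{A Regret Bound}
For an iteration $h$ and a depth $j<2L$, put
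\[
u_{j,h}=\gamma2^j\bigl(\varsigma_{j,h}e_{I_j}+2w_j(\tau_h-z_j)\bigr),
\]
with the values of $e_{I_j}$ and $z_j$ used to compute $\tau_h$. The optimality condition for $\tau_h$ gives
\[
\sum_j\ip{u_{j,h}}{\tau_h-\tau^*}\le\frac{\ip{p_{h-1}-\tau_h}{\tau_h-\tau^*}}{\eta}\le\frac{\|p_{h-1}-\tau^*\|^2-\|\tau_h-\tau^*\|^2}{2\eta}.
\]
Also, $\ip{\hat g_h}{\tau_h-\tau^*}=(\|\tau_h-\tau^*\|^2-\|p_h-\tau^*\|^2)/(2\eta)+\eta\|\hat g_h\|^2/2$. Adding these and telescoping,
\begin{equation}\label{eq:regret}
\E\sum_h\Bigl\langle\hat g_h+\sum_ju_{j,h},\,\tau_h-\tau^*\Bigr\rangle\le\frac{\dW^2}{2\eta}+\frac{\eta m\bar g^2}2=\dW\bar g\sqrt m .
\end{equation}

\subsection{The Corrections}
Consider a visit to an interval $J$ of depth $j<2L$, with set of iterations $B$. The values $e=e_J$ and $z=z_j$ stay fixed during the visit. Let $\bar\tau_B$ be the mean iterate, and put
\[
\Delta_B=\sum_{h\in B}\varsigma_{j,h}(\tau_h-z),\qquad \varsigma_B=\sum_{h\in B}\varsigma_{j,h}.
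\]
For even $j$, we have $\varsigma_B=0$. For odd $j$, it equals $\pm w_j$ with a fresh uniform sign. In both cases,
\begin{equation}\label{eq:zero}
\E[\varsigma_B\mid\text{history before the visit}]=0.
\end{equation}
Expanding the inner products,
\[
\frac1{\gamma2^j}\sum_{h\in B}\ip{u_{j,h}}{\tau_h-\tau^*}=\ip e{\Delta_B}+\varsigma_B\ip e{z-\tau^*}+w_j\sum_{h\in B}\bigl(\|\tau_h-z\|^2+\|\tau_h-\tau^*\|^2-\|z-\tau^*\|^2\bigr).
\]
We use three relations:
\begin{align*}
\ip e{\Delta_B}&=\tfrac12\bigl(\|e+\Delta_B\|^2-\|e\|^2-\|\Delta_B\|^2\bigr),\\
w_j\sum_{h\in B}\|\tau_h-\tau^*\|^2&\ge w_j^2\|\bar\tau_B-\tau^*\|^2,\\
w_j\sum_{h\in B}\|\tau_h-z\|^2&\ge\|\Delta_B\|^2+\mathbf 1\{j=0\}\,w_0^2\|\bar\tau_B-z\|^2 .
\end{align*}
The last is Bessel's inequality; for $j=0$, the sign vector is orthogonal to the all-ones vector.

Now sum over all visits. The terms $\|e+\Delta_B\|^2-\|e\|^2$ telescope for each interval. The terms $\|\bar\tau_B-\tau^*\|^2-\|z-\tau^*\|^2$ telescope for each depth, because $\bar\tau_B$ is the next anchor. The terms containing $\varsigma_B$ have mean zero by \eqref{eq:zero}. Finally, $\sum_{j<2L}2^jw_j^2=3Lm/2$.

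An interval is visited at most once per round. Write $\Delta_{r,J}$ for $\Delta_B$ if $J$ is visited in round $r$, and set it to zero otherwise. From now on, $e_J=\sum_r\Delta_{r,J}$ denotes the final value, $j(J)$ the depth of $J$, and $\bar\tau_r$ the mean iterate of round $r$, with $\bar\tau_0=\tau_0$. Then \eqref{eq:regret} yields
\begin{equation}\label{eq:energy}
\E\sum_h\ip{\hat g_h}{\tau_h-\tau^*}+\gamma R\le\dW\bar g\sqrt m+\tfrac32\gamma Lm\dW^2,
\end{equation}
where, with $J$ ranging over the intervals of depth less than $2L$,
\[
R=\E\Bigl[\sum_J2^{j(J)-1}\Bigl(\|e_J\|^2+\sum_r\|\Delta_{r,J}\|^2\Bigr)+w_0^2\sum_r\|\bar\tau_r-\bar\tau_{r-1}\|^2\Bigr].
\]

\subsection{Main Part of the Proof}
Let $\E_r$ denote expectation given the history before round $r$. Given this history, each leaf $I$ is visited in round $r$ with probability $2^{-L}$. Let $X_{r,I}\in\W$ be the expectation of the iterate used at $I$, given this history and given that $I$ is visited. Thus $X_{r,I}$ is defined whether or not the visit takes place. Put
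\[
X_I=2^{-L}\sum_rX_{r,I},\qquad X=\avg_IX_I,
\]
where $\avg_I$ averages over all leaves, and let $\varphi_I$ be the mean of $\varphi(\cdot;\xi)$ over $\xi\in I$.

The iterate $\tau_h$ is fixed before $\xi_h$ is drawn from its leaf. The subgradient inequality and two applications of Jensen's inequality therefore give
\begin{equation}\label{eq:jensen}
\E\sum_h\ip{\hat g_h}{\tau_h-\tau^*}\ge\E\sum_{r,I}2^{-L}\bigl(\varphi_I(X_{r,I})-\varphi_I(\tau^*)\bigr)\ge m\,\E\Bigl[\avg_I\varphi_I(X_I)-F(\tau^*)\Bigr].
\end{equation}

It remains to compare the $X_I$ with $\hat\tau$. Let $H_J$ be the Haar function that equals $1$ on the left half of $J$, $-1$ on its right half, and $0$ elsewhere. On a visit to $J$, we have $\sum_{h\in B}\varsigma_{j,h}\tau_h=\Delta_B+\varsigma_Bz$. Hence \eqref{eq:zero} gives
\[
m\avg_IH_J(I)X_I=\sum_r\E_r\Delta_{r,J}=:\tilde e_J .
\]
The vector $e_J-\tilde e_J$ is a sum of martingale differences, so
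\[
\E\|\tilde e_J\|^2\le2\E\|e_J\|^2+2\sum_r\E\|\Delta_{r,J}\|^2 .
\]
The constant function and the functions $2^{j(J)/2}H_J$ form an orthonormal basis on the leaves. By Parseval's identity,
\[
m^2\avg_I\|X_I-X\|^2=\sum_J2^{j(J)}\|\tilde e_J\|^2 .
\]
Likewise, $m(\hat\tau-X)=w_0\sum_r(\bar\tau_r-\E_r\bar\tau_r)$ is a sum of martingale differences. Since $\bar\tau_{r-1}$ is known before round $r$,
\[
m^2\E\|\hat\tau-X\|^2\le w_0^2\sum_r\E\|\bar\tau_r-\bar\tau_{r-1}\|^2 .
\]
As $\avg_I\|X_I-\hat\tau\|^2=\avg_I\|X_I-X\|^2+\|X-\hat\tau\|^2$, we obtain $m^2\E\avg_I\|X_I-\hat\tau\|^2\le4R$.

The Lipschitz constants of the $\varphi_I$ have mean square at most $\bar k^2$. By the Cauchy--Schwarz inequality,
\[
m\,\E\Bigl[F(\hat\tau)-\avg_I\varphi_I(X_I)\Bigr]\le2\bar k\sqrt R\le\gamma R+\bar k^2/\gamma .
\]
Together with \eqref{eq:energy} and \eqref{eq:jensen}, this gives
\[
m\,\E[F(\hat\tau)-F(\tau^*)]\le\dW\bar g\sqrt m+\tfrac32\gamma Lm\dW^2+\bar k^2/\gamma .
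\]
Substituting $\gamma$ proves the theorem.

\section{Proofs of Lemmas~\ref{lem:cross} and~\ref{lem:ring} and Proposition~\ref{prop:ex}}\label{app:ring}

\subsection{Proof of Lemma~\ref{lem:cross}}
A move joins $y_I$ and $y_{I'}$, where $I$ has depth $j<2L$ and $I'$ is a half of $I$. If exactly one endpoint lies in $A$, then $I$ is neither contained in $A$ nor disjoint from it. This holds for at most two intervals per depth.

Each such $I$ is visited in a round with probability $2^{-\lfloor j/2\rfloor}$ and then causes at most four moves. Given that a move occurs, its endpoints are uniform in $I$ and $I'$, so the probability that one of them lies in $A$ is at most $\min(1,3\cdot2^j\nu)$. The expected total is at most
\[
8\cdot2^L\sum_{j<2L}2^{-\lfloor j/2\rfloor}\min(1,3\cdot2^j\nu)\le C2^L\min(\sqrt\nu,2^L\nu),
\]
as claimed.

\subsection{Preliminaries}
We first show that every $(s,N,\beta)$-packing with $\beta\ge4\alpha$ satisfies
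\begin{equation}\label{eq:merge}
s\min\bigl(\beta\sqrt N/\alpha,\ \beta^2/\alpha^2\bigr)\le5\Psi_G(\alpha).
\end{equation}
This is immediate if $\beta\ge\alpha\sqrt N$. Otherwise, let $N'=\lfloor\beta^2/(4\alpha^2)\rfloor$, so that $4\le N'\le N$ and $N'\ge\beta^2/(5\alpha^2)$. Merging the sets in batches of $\lfloor N/N'\rfloor$ gives an $(s,N',\beta')$-packing with $\beta'\ge\beta/2\ge\alpha\sqrt{N'}$. Hence $\Psi_G(\alpha)\ge s\beta^2/(2\sqrt5\,\alpha^2)$, which proves \eqref{eq:merge}.

We also use the metric Ramsey theorem of Mendel and Naor \cite[Thm.~1.1]{MN}: for $0<\zeta<1$, every finite metric space $\mathcal X$ has a subset of size at least $|\mathcal X|^{1-\zeta}$ that is equivalent to an ultrametric with distortion at most $128/\zeta$. Take $\zeta=1/\Lambda$. Then every nonempty $\mathcal X\subseteq\V$ has a subset $\mathcal Y$ with an ultrametric $\rho_{\mathcal Y}$ such that
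\begin{equation}\label{eq:ramsey}
|\mathcal Y|\ge|\mathcal X|/2,\qquad \rho\le\rho_{\mathcal Y}\le128\Lambda\rho\quad\text{on }\mathcal Y .
\end{equation}
In an ultrametric, closed balls are nested or disjoint, and those of a given radius form a partition.

\subsection{Proof of Lemma~\ref{lem:ring}}

\emph{Choice of $o$.} Apply \eqref{eq:ramsey} to $\V$ to obtain $\mathcal Y_0$. The $\rho_{\mathcal Y_0}$-balls containing more than half of $\mathcal Y_0$ are nested. Choose $o$ in the smallest one. For $s=1,2,4,\dots$, define the annulus $\mathcal A_s=\{v:s\le\rho(o,v)<2s\}$. At most $\Lambda$ annuli are nonempty.

We claim that for each nonempty $\mathcal A_s$ there are two node sets, each of size at least $|\mathcal A_s|/8$, at distance at least $s/(256\Lambda)$. Partition $\mathcal Y_0$ into balls of radius $s/2$. If one ball contains more than half of $\mathcal Y_0$, then it contains $o$, has at least $n/4$ nodes, and is at distance at least $s/2$ from $\mathcal A_s$. We take this ball and $\mathcal A_s$. Otherwise, the balls can be divided into two groups, each with at least $|\mathcal Y_0|/4\ge n/8$ nodes. By \eqref{eq:ramsey}, their distance is at least $s/(256\Lambda)$.

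\emph{The order.} By repeated use of \eqref{eq:ramsey}, partition each annulus into at most $\Lambda$ \emph{classes} $\mathcal Y$, each with its own ultrametric. For $s\in\{\frac12,1,2,\dots\}$ with $s<128\Lambda n$, call the closed $\rho_{\mathcal Y}$-balls of radius $s$ the \emph{$s$-cells} of $\mathcal Y$. Order each class so that all its cells are intervals. Concatenate the classes and put $o$ last.

\emph{The list $\mathcal C$.} We form two kinds of \emph{families} of intervals.
\begin{itemize}
\item Each class $\mathcal Y\subseteq\mathcal A_s$ forms a one-member family of scale $s$.
\item For each class and each $s$, discard one largest $s$-cell. For each $r=1,2,4,\dots$, the remaining $s$-cells of that class with size in $[r,2r)$, if any, form a family of scale $s$.
\end{itemize}
There are $K\le C\Lambda^4$ families. The list $\mathcal C$ consists of the members of all families, with repetitions, and the cost of a member is the scale of its family.

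Suppose a family of scale $s$ has $N$ members with $\beta n$ nodes in total; we call $\beta$ its mass. Then
\begin{equation}\label{eq:family}
G\text{ has an }\bigl(s/(256\Lambda),\,N+1,\,\beta'\bigr)\text{-packing with }\beta'\ge\beta/4 .
\end{equation}
For the first kind, trim the two sets of the claim to equal size. For the second kind, add the discarded cell and trim every cell to $r$ nodes.

To verify 3), let $u\ne v$. If they lie in the same class, let $s$ be the largest scale at which they lie in different cells. Then $\rho(u,v)\le2s$, and at least one of the two cells was not discarded. Otherwise, use $\rho(u,v)\le\rho(u,o)+\rho(o,v)$ and the families of the first kind.

\emph{The weights.} For $v\ne o$, let $\omega_v$ be the smallest mass of a family covering $v$. Set $\nu_v=\omega_v/n$ if $\omega_v\ge16\alpha$, and $\nu_v=0$ otherwise. Set $\nu_o=1/n$.

The families of mass below $16\alpha$ cover at most $16K\alpha n$ nodes, which proves 1). Charge each $v\neq o$ to a family attaining $\omega_v$. A family of mass $\beta$ is charged by at most $\beta n$ nodes, so $\sum_{v\ne o}1/(n\omega_v)\le K$. This proves 2).

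The members of a family of mass $\beta$ have total weight at most $\beta^2$. By the Cauchy--Schwarz inequality, the family contributes at most $s\min(\beta\sqrt N/\alpha,\beta^2/\alpha^2)$ to the sum in 4). If $\beta\ge16\alpha$, this is at most $C\Lambda\Psi_G(\alpha)$ by \eqref{eq:family} and \eqref{eq:merge}. If $\beta<16\alpha$, the weights vanish and the contribution is zero. Summing over the $K$ families proves 4).

\subsection{Proof of Proposition~\ref{prop:ex}}
The general upper bound follows from $s\le\Delta$, $\beta\le1$, and $N\le\min(n,\alpha^{-2})$. The general lower bound is \eqref{eq:merge} for the packing by all singletons.

Now let $G$ be a torus with side $R=n^{1/D}$. Choose one node from each set of a packing. The open balls of radius $s/2$ around these nodes are disjoint and have size $\Omega_D(s^D)$. Hence $s=O_D(RN^{-1/D})$, which gives the upper bound.

Conversely, for an integer $2\le q\le R/2$, let $a=\lfloor R/(2q)\rfloor\ge R/(4q)$. Place $q^D$ cubes of side $a$ on a grid of spacing $2a$. They form an $(a,q^D,\beta)$-packing with $\beta\ge4^{-D}$, which qualifies if $\alpha q^{D/2}\le4^{-D}$. Take $q=2$ when $D\le2$, and the largest such $q$ when $D\ge3$.

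\section{Proof of Theorem~\ref{thm:hopslb}}\label{app:lb}

\subsection{The Losses}
By scaling, let $k=1$. Take a packing attaining $\Psi=\Psi_G(\alpha)$, and put
\[
y=\frac{\beta}{\alpha\sqrt N}\ge1,\quad P=\lfloor N/2\rfloor,\quad \ell=\lceil y\rceil+1,\quad a=\frac1{\sqrt{P\ell}},\quad \kappa=\frac a{4\ell}.
\]
Then $\Psi=sNy$, $P\ge N/3$, and $y+1\le\ell\le3y$.

For $i\in[P]$ and $j\in[\ell]$, reserve a separate block of
\[
d_0=\bigl\lceil2\kappa^{-2}\log\bigl(20P\ell(10Q+1)\bigr)\bigr\rceil
\]
coordinates. Let $u_{i,j}$ have independent uniform entries $\pm d_0^{-1/2}$ on its block and zeros elsewhere. These vectors are independent and orthonormal. Since $P\ell\kappa^{-2}=16(P\ell^2)^2$ and $P\ell^2\le9/(2\alpha^2)$, the assumed dimension suffices.

Define the \emph{links}
\[
\psi_{i,1}(\tau)=\bigl(a-\ip{u_{i,1}}\tau\bigr)_+,\qquad \psi_{i,j}(\tau)=\bigl(\ip{u_{i,j-1}-u_{i,j}}\tau-2\kappa\bigr)_+\quad(2\le j\le\ell).
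\]
A link of value zero is assigned the subgradient zero. Arrange $2P$ sets of the packing in pairs $(\mathcal U_{i,0},\mathcal U_{i,1})$. Give every node of $\mathcal U_{i,\pi}$ the loss $\ell^{-1/2}\sum_{j\equiv\pi\ (\mathrm{mod}\ 2)}\psi_{i,j}$, and give all other nodes the zero loss.

Links of equal parity involve distinct vectors, so Assumption~\ref{ass} holds. All links vanish at the unit vector $a\sum_{i,j}u_{i,j}$, so $\min f=0$. On the other hand, $|\ip{u_{i,\ell}}\tau|\le\kappa$ implies $\sum_j\psi_{i,j}(\tau)\ge a-2\kappa\ell=a/2$ by telescoping. If this condition holds for at least $P/2$ indices $i$, then
\begin{equation}\label{eq:gap}
f(\tau)\ge\frac\beta N\cdot\frac P2\cdot\frac a{2\sqrt\ell}=\frac{\beta\sqrt P}{4N\ell}\ge\frac\alpha{21}.
\end{equation}

\subsection{Progress Requires Messages}
For the analysis, give every node counters $c_1,\dots,c_P$, initially zero. A message replaces the receiver's counters by the componentwise maximum of the sender's and the receiver's. An answered request at a node of $\mathcal U_{i,\pi}$ increases that node's $c_i$ by one if $c_i<\ell$ and $c_i+1\equiv\pi\pmod2$. Call $i$ \emph{finished} if $c_i=\ell$ at the output node.

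Trace the increments of a finished $i$ backwards. This gives $\ell-1$ successive paths of messages between $\mathcal U_{i,0}$ and $\mathcal U_{i,1}$. Each path contains at least $s/2$ messages sent from nodes at distance less than $s/2$ from its starting set. These neighborhoods are disjoint for different sets of the packing, so no message is counted twice. Thus, finishing $P/2$ indices takes at least $P(\ell-1)s/4\ge\Psi/12$ messages.

\subsection{Main Part of the Proof}
Fix all random choices of the protocol, including delays and the schedule, if any. Define an \emph{ideal run} in which a request in $\mathcal U_{i,\pi}$ is answered using only the links with $j\le c_i$, where $c_i$ is taken after the possible increment. Call a requested point or an output $\tau$ \emph{good} if $|\ip{u_{i,j}}\tau|\le\kappa$ for all $i$ and all $j>c_i$, where the counters are those of the issuing node before any increment.

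At a good point, all links with $j\ge c_i+2$ vanish. Link $c_i+1$, if it exists, is either included in the ideal answer or absent from that node's loss. Hence the real and ideal runs agree up to and including the first point that is not good.

In the ideal run, the event that the $q$-th answered request exists and is issued with $c_i<j$ does not depend on $u_{i,j}$. Neither does the requested point on that event. For a token protocol, this holds because the holder's counters dominate all others, so $u_{i,j}$ is unused until the holder's $c_i$ reaches $j$. For a scheduled protocol, the schedule determines the counters, and by induction the state of a node with $c_i<j$ does not depend on $u_{i,j}$. The same statements apply to the output.

For fixed $\tau$ in the unit ball, Hoeffding's inequality gives $\Pr[|\ip{u_{i,j}}\tau|>\kappa]\le2\mathrm e^{-\kappa^2d_0/2}$. By a union bound, with probability at least $9/10$, the first $\lfloor10Q\rfloor$ answered requests and the output of the ideal run are all good, whenever they exist.

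Suppose the expected number of messages is below $\Psi/120$ on every input. By Markov's inequality, with probability at least $8/10$ the real run has at most $10Q$ answered requests and fewer than $\Psi/12$ messages. With probability at least $7/10$, therefore, the output is good and more than $P/2$ indices are unfinished. Then \eqref{eq:gap} gives $\E f(\hat\tau)\ge\alpha/30>2\alpha/61$. Since $\dW=2$, this contradicts the assumed accuracy.

\section{Proofs of Theorems~\ref{thm:priv} and~\ref{thm:privlb}}\label{app:priv}

\subsection{Proof of Theorem~\ref{thm:priv}}
\emph{Privacy.} We use three facts from \cite{Mironov} about R\'enyi divergence of order $a>1$. Between $\mathcal N(x,\sigma^2\mathbf I_d)$ and $\mathcal N(x',\sigma^2\mathbf I_d)$, it equals $a\|x-x'\|^2/(2\sigma^2)$. Uniform bounds on it add under adaptive composition. A bound $r$ for all neighboring inputs implies $(r+\log(1/\delta)/(a-1),\delta)$-DP.

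Condition on the homes, the samples $\xi_h$, and the delays, all of which are independent of the losses. The transcript is then a function of the noisy contributions. Given the earlier contributions, only a contribution of $u$ has a law depending on $f_u$. Node $u$ contributes at most $m$ times, with sensitivity $2k$. The total divergence is thus at most
\[
\sum_{i\in[m]}\frac{2ak^2}{i\sigma^2}\le a\varrho,\qquad\varrho=\frac{\varepsilon^2}{16\log(1/\delta)}.
\]
Taking $a=1+\sqrt{\log(1/\delta)/\varrho}$ gives privacy level $\varrho+\varepsilon/2\le\varepsilon$.

\emph{Accuracy.} Let $N_u$ be the total number of contributions of $u$. Fix $h$ and condition on $\xi_h$. The other rounds place samples on $[0,1)$ with total intensity at most $m$.

In the round of $h$, for each $i<L$, consider the interval of depth $2i$ containing $\xi_h$, and take its half that does not contain $\xi_h$. These halves are disjoint and contain all other samples of the round. The $i$-th one has length $2^{-2i-1}$ and receives $2^{L-i-1}$ samples, using choices independent of $\xi_h$. Its intensity is therefore uniform and equal to $2^{L+i}\le m$.

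The points whose group contains $u$ have total length at most $b/n$. By \eqref{eq:b},
\[
\E[N_u\mid\xi_h]\le1+2mb/n\le9 .
\]
Given all samples, the noise of iteration $h$ is centered and independent of $\tau_h$. Hence, for $\xi_h$ in the arc of $v$,
\[
\E[\|\hat g_h\|^2\mid\xi_h]\le\frac{k^2+9d\sigma^2/b}{(n\nu_v)^2}\le\frac{C\Lambda k^2}{(n\nu_v)^2}.
\]
Averaging over $h$ shows that $\bar g^2=C\Lambda\bar k^2$ is admissible. Theorem~\ref{thm:conv} and \eqref{eq:bias} give the accuracy.

\emph{Cost.} There are at most $mb\le4b/\alpha^2$ answered requests. The distances between consecutive nodes in the cyclic depth-first list sum to at most $2n$. The $n$ group tours, including their returns, thus have total length at most $4bn$. Each is performed $m\nu_v\le m/n$ times in expectation. This adds at most $4bm\le16b/\alpha^2$ hops to \eqref{eq:moves}.

\subsection{Proof of Theorem~\ref{thm:privlb}}
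We use a score argument in the style of fingerprinting \cite{DSSUV}. Let $k=1$ and $a=12\alpha$. Draw $\mu$ uniformly from $[-a,a]^d$. Given $\mu$, draw independent vectors $x_v\in\{\pm1\}^d$ with independent coordinates and mean $\mu$. Set $f_v(\tau)=-\ip\tau{x_v}/\sqrt d$.

Compare $\hat\tau$ with $\operatorname{sign}(\mu)/\sqrt d$, and use $\E\|\frac1n\sum_vx_v-\mu\|\le\sqrt{d/n}\le\alpha\sqrt d$. This gives
\begin{equation}\label{eq:corr}
2\alpha\ge\frac a2-\alpha-\frac{\E\ip{\hat\tau}\mu}{\sqrt d},\qquad\text{so}\qquad\E\ip{\hat\tau}\mu\ge3\alpha\sqrt d .
\end{equation}

Define the score $S_v$ by $S_{v,j}=(x_{v,j}-\mu_j)/(1-\mu_j^2)$, and let $M_v=\E[S_v\mid Y,\mu]$. Given $\mu$, the coordinates of $S_v$ are independent and centered, bounded by $2$, and of variance at most $4/3$. The derivative of $\E[\hat\tau_j\mid\mu]$ in $\mu_j$ is $\E[\hat\tau_j\sum_vM_{v,j}\mid\mu]$. Integration by parts gives
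\begin{equation}\label{eq:parts}
\E\ip{\hat\tau}\mu=\E\sum_j\frac{a^2-\mu_j^2}2\,\hat\tau_j\sum_vM_{v,j}\le\frac{a^2}2\,\E\Bigl\|\sum_vM_v\Bigr\| .
\end{equation}

The likelihood of a transcript is a product of factors, one per node, each depending on the data only through that node's vector. Hence the $x_v$ are independent given $(Y,\mu)$, and $\E\ip{M_u}{M_v}=\E\ip{S_u}{S_v}=0$ for $u\ne v$. If $v$ has no answered request, its factor does not depend on $x_v$, so $M_v=0$. Let $q_v$ be the probability that $v$ has an answered request.

Let $Y'$ be the transcript of a fresh run in which $x_v$ is replaced by an independent copy, given $\mu$. Put $Z=\ip{M_v(Y,\mu)}{S_v}$ and $Z'=\ip{M_v(Y',\mu)}{S_v}$. Both are bounded by $4d$ in absolute value. Moreover,
\[
\E Z=\E\|M_v\|^2,\qquad\E Z'=0,\qquad\E|Z'|\le\sqrt{4/3}\,\E\|M_v\|\le\sqrt{4q_v\E\|M_v\|^2/3}.
\]
Condition on $\mu$ and both inputs, and apply LDP to the positive and negative parts of $Z$ and $Z'$. After averaging,
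\[
\E\|M_v\|^2\le(\mathrm e^\varepsilon-1)\E|Z'|+8d\delta\le2\varepsilon\sqrt{q_v\E\|M_v\|^2}+8d\delta .
\]
Therefore $\E\|M_v\|^2\le4\varepsilon^2q_v+16d\delta$. By orthogonality, $n\delta\le1$, \eqref{eq:corr}, and \eqref{eq:parts},
\[
3\alpha\le144\alpha^2\Bigl(4+\frac{\varepsilon^2}d\sum_vq_v\Bigr)^{1/2}.
\]
Since $\alpha\le1/136$, we conclude that $\sum_vq_v\ge d/(4608\,\alpha^2\varepsilon^2)$. Some input attains at least this average.

\end{document}
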